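# Sharp Limits for Estimating the Conditional Forecast-Revision Scale in a Hidden Markov Model: Sign-Blind Floors, Minimax Rates, and a Slow–Fast Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The squared conditional forecast-revision scale $v_t=\mathcal I_t^2$ is the conditional variance of the update to a one-step forecast. Foo and Chang proved an error floor for externally tuned lag-only smoothers of $v_t$ when the variance path is exogenous. In a different model they proved consistency of a fitted filter, and they asked for a minimax lower-and-upper theorem in one latent-state model. We give such a theorem for the symmetric two-state Gaussian hidden Markov model with bounded signal $\mu$ and switching probability $q$, where $v_t$ is endogenous. The smallest mean-squared error of *any measurable function* of the past squared revisions is of order $\operatorname{Var}(v_t)\min\{1,\mu+q^{3/2}/\mu^2\}$, and a uniform window attains this order. With both parameters unknown, the local minimax risk from $T$ observations is of order $\min\{\mu^8q/(\mu^2+q),\ \mu^4(\mu^2+q)/T\}$, and a moment-fitted filter attains it. The bounds are nonasymptotic and uniform as $\mu$ and $q$ tend to zero. In particular, smoothing has vanishing relative error exactly when $\mu\to0$ and $q=o(\mu^{4/3})$.

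## 1 Introduction

When can the size of the next forecast revision be learned from the sizes of earlier ones? For a series $(X_t)$ with filtration $(\mathcal F_t)$, Foo and Chang [1] study

$$
D_t=\mathbb E[X_{t+1}\mid\mathcal F_t]-\mathbb E[X_{t+1}\mid\mathcal F_{t-1}],\qquad v_t=\mathcal I_t^2=\mathbb E[D_t^2\mid\mathcal F_{t-1}].
$$

Their central limitation result [1, Theorem 3.1 and Corollary 3.1] concerns convex averages of past values of $D_j^2$. A suitable average is consistent under slow variation. Every such average has an error floor when $v_t$ follows an observed Markov chain.

Two restrictions separate this result from the latent-state processes that motivate it. (1) The variance path must be independent of the standardized revisions, whereas the revisions of a filter determine its later variance. (2) The weights cannot be learned from all the squared revisions being averaged. The accompanying achievability result [1, Proposition 3.1] concerns another model and gives no rate. Unifying the two in a minimax theorem is named in [1] as the main open problem.

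We solve this problem for the symmetric Gaussian-emission model in the family fitted in [1]. There are three contributions. First, we determine the order of the floor for all *sign-blind* estimators, a class that permits arbitrary nonlinear and data-driven use of the squared revisions (Theorem 3.1). A positive floor remains even if all future squared revisions are supplied (Proposition 3.1). Second, we locate the boundary between slow and fast variation within this one model (Corollary 3.1). Rare switching alone does not make smoothing succeed. Third, we determine the local minimax risk among all estimators (Theorem 3.2), and hence the sample size at which a fitted filter overtakes every sign-blind method.

### 1.1 Related work and positioning

The closest work is [1], from which we take the estimand and the question. Nelson and Foster [2] and Foster and Nelson [3] analyse ARCH filters and rolling variance estimators near a diffusion limit. Our window bound uses the same bias–variance balance, and [2] already stresses the information in signs through the leverage effect. Our lower bound covers every measurable rule and needs no diffusion limit.

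For recovery of the hidden *state*, Khasminskii and Zeitouni [4] give rare-switching asymptotics. Kaddouri and Ndaoud [5] obtain uniform rates in the model used here, including a benchmark with delayed side information like the delay in Definition 3.1. Pambukyan and Nersisyan [6] show that, for Gaussian noise and rare switches, a window decoder has twice the Bayes error. Our target differs because it is an exact function of the observed past once the parameters are known.

Zhang and Weinberger [7] estimate the mean in this model by averaging over blocks matched to the mixing time, an idea we borrow. Khasminskii and Kutoyants [8] study parameter estimation for its continuous-time analogue. Kutoyants [9] proves an asymptotic minimax bound for approximating a Kalman filter with unknown parameters, which is the nearest precedent for our random target. Han, Jiang and Wu [10] study worst-case Kullback–Leibler prediction risk for hidden Markov models. We know of no earlier matching bounds for $v_t$ in a latent-state model.

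Section 2 describes the model and its estimand. Section 3 states and compares the limits, and Section 4 concludes. Complete proofs are in Appendices A–C.

## 2 The Forecast-Revision Scale in a Latent-State Model

Let $(S_t)_{t\in\mathbb Z}$ be a stationary Markov chain on $\{-1,1\}$ that changes sign with probability $q$. We observe

$$
X_t=\mu S_t+Z_t,
$$

where the $Z_t$ are independent standard normal variables, independent of the chain. Put $\theta=(\mu,q)$, $\rho=1-2q$ and $\mathcal F_t=\sigma(X_j:j\le t)$.

Fix $\bar\mu<\infty$, $\bar q<1/2$ and $\Lambda\ge2$. Throughout, $0<\mu\le\bar\mu$ and $0<q\le\bar q$. Unless stated otherwise, the positive constants $c,C$ and those implicit in $\lesssim,\gtrsim,\asymp$ depend only on $(\bar\mu,\bar q,\Lambda)$.

**The filter.** Let $\pi_t=\mathbb E[S_t\mid\mathcal F_t]$ and $p_t=\rho\pi_{t-1}=\tanh\ell_t$. With $\varphi$ the standard normal density, $X_t$ has conditional density $f_{\mu,p_t}$ given $\mathcal F_{t-1}$, where

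$$
f_{\mu,p}(x)=\varphi(x)e^{-\mu^2/2}(\cosh\mu x+p\sinh\mu x).
$$

Bayes' rule gives

$$
\pi_t=\tanh(\ell_t+\mu X_t),\qquad \ell_{t+1}=h(\ell_t+\mu X_t),\qquad h(x)=\operatorname{artanh}(\rho\tanh x). \tag{1}
$$

Write $d_t=\pi_t-p_t$ and $u_t=1-p_t^2$. Then $D_t=\mu\rho\,d_t$ and $d_t=u_t\tau_t/(1+p_t\tau_t)$, where $\tau_t=\tanh\mu X_t$.

Let $\mathbb E_0$ denote expectation when $X$ has density $f_{\mu,0}$, and put $\tau=\tanh\mu X$. Since $f_{\mu,p}=(1+p\tau)f_{\mu,0}$,

$$
\mathbb E[d_t^j\mid\mathcal F_{t-1}]=u_t^j\,\mathbb E_0[\tau^j(1+p_t\tau)^{1-j}]. \tag{2}
$$

The symmetry of $\tau$ yields the closed form

$$
v_t=\mu^2\rho^2W(p_t^2),\qquad W(r)=W_\mu(r)=(1-r)^2B(r),\qquad B(r)=\mathbb E_0\frac{\tau^2}{1-r\tau^2}. \tag{3}
$$

We write $v_t(\theta')$ for the result of applying (1) and (3) to the same data with parameter $\theta'$.

**Natural scales.** Define

$$
s=\frac{\mu}{\sqrt{\mu^2+q}},\qquad b=1-s^2,\qquad w_*=\frac1{\mu s+q},\qquad T_*=\frac1{qs^4}.
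$$

Here $s$ is the typical size of $\pi_t$, and $b$ measures how often the state is uncertain. We repeatedly use

$$
\mu^2b=qs^2,\qquad \mu\lesssim s,\qquad q\lesssim b,\qquad w_*\gtrsim1,\qquad (\mu^2+q)w_*\lesssim1. \tag{4}
$$

**Proposition 2.1 (Size and speed of the estimand).** *For every $k\ge1$,*

$$
\mathbb Ev_t^2\le\mathbb ED_t^4\lesssim\mu^8b,\qquad \operatorname{Var}(v_t)\asymp\mu^8s^4b,\qquad \mathbb E(v_t-v_{t-k})^2\lesssim\mu^8s^4\min\{qk,1\}.
$$

## 3 Estimators and Their Sharp Limits

### 3.1 A Limit for All Sign-Blind Estimators

Let $\mathcal T$ be a tuning field independent of the process.

**Definition 3.1 (Sign-blind estimator).** An estimator of $v_t$ is *sign-blind* if it is measurable with respect to

$$
\mathcal G_t^\infty=\sigma(D_j^2:j<t)\vee\mathcal T.
$$

For an integer $k\ge1$, it is *sign-blind with delay $k$* if it is measurable with respect to $\mathcal G_t^k=\mathcal G_t^\infty\vee\mathcal F_{t-k-1}$. It may depend on the true $\theta$. For $1\le k\le\infty$, let $\Phi_k(\theta)$ be the infimum of $\mathbb E(\hat v_t-v_t)^2$ over $\mathcal G_t^k$-measurable estimators.

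The case $k=\infty$ contains the externally tuned smoothers of [1]. It also contains windows whose weights are learned from past squared revisions, and GARCH recursions or neural networks fitted to those squares. The case $k=1$ contains the smoothers with $\mathcal F_{t-2}\vee\mathcal T$-measurable weights allowed in [1, Corollary 3.1(ii)].

**Theorem 3.1 (Order of the sign-blind floor).** *For every $\theta$ and $1\le k\le\infty$,*

$$
\Phi_k(\theta)\asymp\mu^8s^4q\,\min\{k,w_*\}.
$$

*For $k\ge w_*$, including $k=\infty$, this order is attained by the uniform window*

$$
\hat v_t=\frac1w\sum_{j=1}^wD_{t-j}^2,\qquad w=\Big\lceil\frac{\mu s+q}{\mu^2s^2}\Big\rceil .
$$

Thus no nonlinear processing of past squared revisions improves on a well-chosen window by more than a constant factor. For the lower bound we reverse the signs of the last $n$ revisions. This leaves the estimator unchanged and moves the target. The reversed path remains statistically plausible for $n$ up to order $w_*$.

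**Corollary 3.1 (The slow–fast threshold).**

$$
\frac{\Phi_\infty(\theta)}{\operatorname{Var}(v_t)}\asymp\min\Big\{1,\ \mu+\frac{q^{3/2}}{\mu^2}\Big\}.
$$

*Along a sequence of parameters, this ratio tends to zero if and only if $\mu\to0$ and $q/\mu^{4/3}\to0$.*

The two terms describe different failures. When $\mu$ is of order one, $v_t$ moves in short bursts, however rare the switches are. When $q\ge\mu^2$, it moves by a relative amount $\mu^2/q$ over $1/q$ steps, while that many squares measure a variance only to relative accuracy $\sqrt q$.

**Proposition 3.1 (Full-sample tuning does not remove the floor).** *For each $\theta$ there is $c_\theta>0$ such that $\mathbb E(\hat v_t-v_t)^2\ge c_\theta$ for every estimator measurable with respect to $\mathcal F_{t-2}\vee\sigma(D_j^2:j\in\mathbb Z)\vee\mathcal T$.*

**Remark 3.1 (The signs are what is missing).** We have $\mu\rho\,\pi_{t-1}=\sum_{j\ge0}\rho^jD_{t-1-j}$. Given $\theta$, the signed past revisions therefore determine $v_t$ exactly.

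### 3.2 A Minimax Matched Estimator

Now the parameters are unknown and only $X_1,\dots,X_T$ are observed. For $\theta_0=(\mu_0,q_0)$, define

$$
\Theta=[\mu_0/\Lambda,\mu_0]\times[q_0/\Lambda,q_0],\qquad R_T(\Theta)=\inf_{\hat v}\sup_{\theta\in\Theta}\mathbb E_\theta\big(\hat v-v_{T+1}(\theta)\big)^2,
$$

where the infimum is over all functions of the sample. The scales of Section 2 vary by bounded factors over $\Theta$. Every compact subset of $(0,\infty)\times(0,1/2)$ lies in such a box for suitable $(\bar\mu,\bar q,\Lambda)$.

Put $m=\lfloor T/2\rfloor$ and

$$
\hat\Gamma_L=\frac1{L(m-L)}\sum_{t=1}^{m-L}\sum_{k=1}^LX_tX_{t+k},\qquad A_L(q)=\frac1L\sum_{k=1}^L(1-2q)^k.
$$

**Algorithm 1 (Moment-fitted filter).** Let $K$ be a sufficiently large constant. If $T<KT_*(\theta_0)$, return $0$. Otherwise set $L_1=\lceil1/(\mu_0^2+q_0)\rceil$ and $L_2=\lceil1/q_0\rceil$, and proceed as follows.

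1. Let $\hat q$ minimize $\big|\{1+(1-2q')^{L_2}\}\hat\Gamma_{L_2}-2\hat\Gamma_{2L_2}\big|$ over $q'\in[q_0/\Lambda,q_0]$.
2. Let $\hat\mu^2$ be the projection of $\hat\Gamma_{L_1}/A_{L_1}(\hat q)$ onto $[\mu_0^2/\Lambda^2,\mu_0^2]$.
3. Run (1) with parameter $\hat\theta=(\hat\mu,\hat q)$ on $X_{m+1},\dots,X_T$, starting from $\ell_{m+1}=0$. Return (3) at time $T+1$.

With running sums, this takes $O(T)$ operations and one scalar integral.

**Theorem 3.2 (Local minimax risk).** *For every $T\ge1$, with the right side evaluated at any point of $\Theta$,*

$$
R_T(\Theta)\asymp\mu^8b\,\min\Big\{1,\frac{T_*}T\Big\}=\min\Big\{\frac{\mu^8q}{\mu^2+q},\ \frac{\mu^4(\mu^2+q)}T\Big\}.
$$

*Algorithm 1 attains this order. The lower bound also holds for offline estimation of $v_t$ at any $t\in\{1,\dots,T\}$.*

### 3.3 Which Estimator, and When

On any fixed box, the two theorems give the unification requested in [1]. Every lag-only smoother has risk bounded away from zero. A matched filter has risk $O(1/T)$, and no estimator has a better worst-case rate.

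Table 1 shows how the comparison depends on the parameters. Its last column is the sample size at which the two risk orders agree.

**Table 1.** Orders implied by Proposition 2.1 and Theorems 3.1–3.2.

| Regime | $\operatorname{Var}(v_t)$ | Floor $\Phi_\infty$ | $R_T$ for $T\ge T_*$ | Break-even $T$ |
|---|---|---|---|---|
| $q\le\mu^2$ | $\mu^6q$ | $\mu^7q$ | $\mu^6/T$ | $1/(\mu q)$ |
| $\mu^2\le q\le\mu^{4/3}$ | $\mu^{12}/q^2$ | $\mu^{10}/\sqrt q$ | $\mu^4q/T$ | $q^{3/2}/\mu^6$ |
| $q\ge\mu^{4/3}$ | $\mu^{12}/q^2$ | $\mu^{12}/q^2$ | $\mu^4q/T$ | $q^3/\mu^8$ |

For $\mu\asymp1$ and $qT\ge1$, matching the model reduces the risk by a factor of order $qT$, the expected number of switches. Below break-even the floor can be smaller than $R_T$, because sign-blind estimators are given the true parameters and revisions.

### 3.4 Discussion

The results concern $v_t$, as does the floor in [1]. Since $\mathcal I_t\lesssim\mu^2$, clipping an estimator of $\mathcal I_t$ and squaring it shows that the lower bounds hold for $\mathcal I_t$ after division by $\mu^4$. On a fixed box, $v_t$ is bounded away from zero, so the minimax root-mean-square rate for $\mathcal I_t$ is $T^{-1/2}$.

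**What remains open.** We determine orders rather than leading constants. The noise variance is known, and Algorithm 1 uses the box $\Theta$ to choose its lags. We do not prove adaptation across boxes. As in [1], the floor concerns estimators built from the true revisions. Asymmetric chains, additional states and switching autoregressions are not covered.

## 4 Conclusion

In the symmetric two-state Gaussian model, the error floor of local smoothing comes from discarding the signs of the revisions. A uniform window is already optimal in order among methods that discard them, and its relative error vanishes only when $\mu\to0$ and $q=o(\mu^{4/3})$. A filter fitted from three sample moments removes the floor and attains the local minimax rate.

## Appendix A. Properties of the Filter

We use the following standard facts; see [11, 12].

- Burkholder's inequality gives $\|\sum_j\xi_j\|_4^2\le C\sum_j\|\xi_j\|_4^2$ for martingale differences $\xi_j$.
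- The Paley–Zygmund inequality gives $\mathbb P(Y\ge\mathbb EY/2)\ge(\mathbb EY)^2/(4\mathbb EY^2)$ for $Y\ge0$.
- For densities $f,g$, we have $\mathrm{TV}(f,g)^2\le\|\sqrt f-\sqrt g\|_2^2\le\mathrm{KL}(f\|g)\le\int(f-g)^2/g$. KL obeys the chain rule and cannot increase under marginalization.

Gaussian integrals are bounded using

$$
|\tau|\le\mu|X|,\qquad (1-|\tau|)^{-1}\le e^{2\mu|X|},\qquad \mathbb E_0[\tau^2;|X|\le1]\gtrsim\mu^2. \tag{5}
$$

### A.1 One step

**Lemma A.1.** *For $0\le r<1$ the following hold.*

*(i) $W(r)\asymp\mu^2(1-r)^2$, $\ -W'(r)\asymp\mu^2(1-r)$, and $0\le\partial_\mu W(r)\lesssim\mu$.*

*(ii) The function $G(\ell)=\log W(\tanh^2\ell)$ satisfies $2|\tanh\ell|\le|G'(\ell)|\le4$ and $|G''|\le C$.*

*(iii) $\mathbb E[d_t^4\mid\mathcal F_{t-1}]\lesssim\mu^4u_t^4$ and $|\mathbb E[\pi_t^3\mid\mathcal F_{t-1}]-p_t^3|\le3|p_t|W(p_t^2)$.*

*Proof.* By (5), $B\asymp\mu^2$ and $0\le B',B''\lesssim\mu^2$. Since $(1-r)\tau^2\le1-r\tau^2$, we also have $(1-r)B'\le B$. Hence

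$$
W\le-(1-r)W'\le2W.
$$

This proves the bounds on $W$, $W'$ and $G'$. The bound on $G''$ follows from $G=-4\log\cosh\ell+\log B(\tanh^2\ell)$.

Next, $B(r)=\mathbb E\beta_r(\mu(\mu+Z))$, where $Z$ is standard normal and $\beta_r(y)=\tanh^2y/(1-r\tanh^2y)$. This function increases with $|y|$, and $\mu|\mu+Z|$ is stochastically increasing in $\mu$. So $\partial_\mu B\ge0$. Also $|\beta_r'(y)|\le2|y|\cosh^2y$, which gives $\partial_\mu B\lesssim\mu$.

The fourth-moment bound follows from (2) and (5). Finally, (2) and symmetry give

$$
\mathbb E[d_t^3\mid\mathcal F_{t-1}]=-2p_tu_t^3B'(p_t^2),\qquad 0\le u_t^3B'(p_t^2)\le W(p_t^2).
$$

Substitute this into $\mathbb E[\pi_t^3\mid\mathcal F_{t-1}]-p_t^3=3p_tW(p_t^2)+\mathbb E[d_t^3\mid\mathcal F_{t-1}]$. ∎

### A.2 Forgetting and sensitivity

A bar denotes a filter started from $\ell=0$ at a specified finite time. A dot denotes differentiation in $-\log q$ with $\mu$ and the data fixed. Put $z_t=\dot\ell_t$.

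**Lemma A.2.** *The following hold for every data sequence.*

*(i) As the starting time tends to $-\infty$, $\bar\ell_t$ converges. After at least $m\ge1/q$ steps, $|\bar v_t-v_t|\lesssim e^{-2qm}v_t$.*

*(ii) We have $|z_t|\le1$ and*

$$
u_{t+1}z_{t+1}=\rho(1-\pi_t^2)z_t+2q\pi_t,\qquad \dot v_t=\{4q/\rho+G'(\ell_t)z_t\}v_t. \tag{6}
$$

*If $|\delta|\le\log\Lambda$ and $qe^{-\delta}\le\bar q$, then $v_t'=v_t(\mu,qe^{-\delta})$ satisfies*

$$
|v_t'-v_t|\lesssim|\delta|v_t,\qquad |v_t'-v_t-\delta\dot v_t|\lesssim\delta^2v_t. \tag{7}
$$

*Proof.* Part (i) is the classical Birkhoff contraction. The derivative $h'$ is even, decreasing in $|x|$, and at most $\rho$. Thus $|h(x)-h(x')|\le2h(|x-x'|/2)$. The gap $e_t$ between two solutions of (1) therefore satisfies

$$
\tanh(|e_{t+1}|/2)\le\rho\tanh(|e_t|/2).
$$

After $m$ steps the gap is at most $2\operatorname{artanh}\rho^m$. This gives convergence and, since $|G'|\le4$, the stated bound. At the true parameter the limit is the true filter, by martingale convergence.

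For (ii), first consider a filter with a finite starting time. Differentiating $p_{t+1}=\rho\pi_t$ and (3), with $\dot\rho=2q$, gives (6). Its first identity can be written as

$$
z_{t+1}=(1-\kappa_t)z_t+\kappa_t\omega_t,\qquad \kappa_t=2q(1+\rho\pi_t^2)\cosh^2\ell_{t+1}\in(0,1),\qquad \omega_t=\frac{\pi_t}{1+\rho\pi_t^2}.
$$

Induction gives $|z_t|\le1$. It follows that $|\dot\kappa_t|\le C\kappa_t$ and $|\dot\omega_t|\le C$. Differentiating again gives $|\dot z_{t+1}|\le(1-\kappa_t)|\dot z_t|+C\kappa_t$, so $|\dot z_t|\le C$.

The convergence in (i) is locally uniform in $q$. By the bound on second derivatives, the first derivatives also converge, and their limit is Lipschitz in $-\log q$. Thus (6) holds in the limit, and $\log v_t$ has a bounded Lipschitz derivative. This proves (7). ∎

### A.3 The stationary law

**Lemma A.3.** *We have $\mathbb E\pi_t^2\asymp s^2$, $\mathbb E\pi_t^4\lesssim s^4$ and $\mathbb Eu_t^{3/2}\lesssim b$. There is a constant $c_0\in(0,1/4]$ such that the density of $\pi_t$ is at least $cb/s$ on $[-c_0s,c_0s]$.*

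*Proof. Moments.* Since $\pi_t=\sum_{j\ge0}\rho^jd_{t-j}$ and $\|d_t\|_4\lesssim\mu$, Burkholder's inequality and $|\pi_t|\le1$ give $\|\pi_t\|_4^2\lesssim\min\{1,\mu^2/q\}\lesssim s^2$. By stationarity,

$$
4q\,\mathbb E\pi_t^2\ge(1-\rho^2)\mathbb E\pi_t^2=\mathbb EW(p_t^2)\ge c\mu^2(1-2\mathbb E\pi_t^2).
$$

Hence $\mathbb E\pi_t^2\gtrsim s^2$. Hölder's inequality then gives $\mathbb E|\pi_t|\gtrsim s$.

Let $\chi(y)=\int_0^y\arcsin x\,dx$, so that $\chi''(y)=(1-y^2)^{-1/2}$. On $\{|X_t|\le1\}$ we have $|d_t|\lesssim u_t$, so $\chi''\gtrsim u_t^{-1/2}$ between $p_t$ and $\pi_t$. Also $\mathbb E[d_t^2;|X_t|\le1\mid\mathcal F_{t-1}]\gtrsim\mu^2u_t^2$ by (5). Taylor's formula, convexity and stationarity give

$$
\mu^2\mathbb Eu_t^{3/2}\lesssim\mathbb E[\chi(\pi_t)-\chi(p_t)]=\mathbb E[\chi(\pi_t)-\chi(\rho\pi_t)]\le4q.
$$

Thus $\mathbb Eu_t^{3/2}\lesssim\min\{1,q/\mu^2\}\lesssim b$.

*Density.* We use a discrete version of Tanaka's local-time argument. Given $\ell_t=\ell$, the variable $\operatorname{artanh}\pi_t$ has density

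$$
\lambda_\ell(x)=e^{-\mu^2/2}\frac{\cosh x}{\mu\cosh\ell}\,\varphi\Big(\frac{x-\ell}\mu\Big).
$$

Fix $a=\tanh\alpha\ge0$ and let $J_t=\mathbb E[(\pi_t-a)_+\mid\mathcal F_{t-1}]-(p_t-a)_+$. This equals the conditional mean of $(\pi_t-a)_+$ when $p_t\le a$, and that of $(a-\pi_t)_+$ otherwise. Using $\tanh x-\tanh\alpha=\sinh(x-\alpha)/(\cosh x\cosh\alpha)$, we obtain in both cases

$$
J_t=\frac{e^{-\mu^2/2}}{\mu\cosh\ell_t\cosh\alpha}\int_0^\infty\sinh y\ \varphi\Big(\frac{y+|\ell_t-\alpha|}\mu\Big)dy
\le\lambda_{\ell_t}(\alpha)\int_0^\infty e^{-y^2/(2\mu^2)}\sinh y\,dy\lesssim\mu^2\lambda_{\ell_t}(\alpha).
$$

On the other hand, stationarity and symmetry give

$$
\mathbb EJ_t=\mathbb E[(\pi_t-a)_+-(\rho\pi_t-a)_+]\ge2q\,\mathbb E[\pi_t;\rho\pi_t\ge a]\ge2q\big(\tfrac12\mathbb E|\pi_t|-a/\rho\big).
$$

This is at least $cqs$ when $a\le c_0s$ and $c_0$ is small. The density of $\pi_t$ at $a$ is $\cosh^2\alpha\ \mathbb E\lambda_{\ell_t}(\alpha)\gtrsim qs/\mu^2=b/s$. Negative $a$ follows by symmetry. ∎

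### A.4 Proof of Proposition 2.1

Jensen's inequality and Lemmas A.1(iii) and A.3 give $\mathbb Ev_t^2\le\mathbb ED_t^4\lesssim\mu^8\mathbb Eu_t^4\lesssim\mu^8b$.

By Lemma A.1(i), $v_{t+1}$ is a decreasing, $C\mu^4$-Lipschitz function of $\pi_t^2$. Since $b+s^2=1$,

$$
\operatorname{Var}(v_t)\lesssim\mu^8\min\{b,s^4\}\lesssim\mu^8bs^4.
$$

Conversely, $\pi_t$ lies in each of $[0,c_0s/3]$ and $[2c_0s/3,c_0s]$ with probability at least $cb$. The values of $v_{t+1}$ on these two events are separated by at least $c\mu^4s^2$. This proves the lower variance bound.

Finally, $\mathbb E[\pi_t^2\mid\mathcal F_{t-k}]\ge\rho^{2k}\pi_{t-k}^2$ by Jensen's inequality. Therefore

$$
\mathbb E(\pi_t^2-\pi_{t-k}^2)^2\le2(1-\rho^{2k})\mathbb E\pi_t^4\lesssim s^4\min\{qk,1\},
$$

and the Lipschitz bound completes the proof. ∎

## Appendix B. Proof of the Sign-Blind Limit

### B.1 Reversing the revisions

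Let $\gamma_p$ be the density of $d_t$ given $p_t=p$. Its support depends on $p$, so we compare these densities in Hellinger distance.

**Lemma B.1.** *If $|p|,|p'|\le r_0<1$, then*

$$
\|\sqrt{\gamma_p}-\sqrt{\gamma_{p'}}\|_2^2\le C(r_0)\{(p^2-p'^2)^2+\mu^2(p-p')^2\}.
$$

*Proof.* Under $\mathbb E_0$, the density of $\tau=\tanh\mu x$ is

$$
g(\tau)=\mu^{-1}e^{-\mu^2/2}\varphi(x)\cosh^3\mu x.
$$

The Gaussian factor makes $\sqrt g$, extended by zero outside $(-1,1)$, continuously differentiable. Put

$$
\psi=\tau g'(\tau)/g(\tau)=\tau(3\tau-x/\mu)\cosh^2\mu x.
$$

By (5), $|\psi|\le(3+x^2)e^{2\mu|x|}$.

Treat $u\in[1-r_0^2,1]$ as a free parameter. When $X$ has density $f_{\mu,p}$, the variable $u\tau/(1+p\tau)$ has density

$$
\gamma_{u,p}(y)=\frac{u^2}{(u-py)^3}\,g\Big(\frac y{u-py}\Big)\quad\text{on }\{|y|<u-py\},
$$

and zero elsewhere. Its scores, written in terms of $\tau=y/(u-py)$, are

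$$
\partial_p\log\gamma_{u,p}=\tau(3+\psi),\qquad u\,\partial_u\log\gamma_{u,p}=2-(3+\psi)(1+p\tau).
$$

Thus $\|\partial_p\sqrt{\gamma_{u,p}}\|_2\lesssim\mu$ and $\|\partial_u\sqrt{\gamma_{u,p}}\|_2\le C(r_0)$. Integrate along the segment from $(1-p^2,p)$ to $(1-p'^2,p')$. ∎

Given $\mathcal F_0$, the law of $\mathbf d=(d_1,\dots,d_n)$ depends only on $a=\pi_0$. Call it $Q_a^n$. By symmetry of the model, if $\mathbf d$ has law $Q_a^n$, then $-\mathbf d$ has law $Q_{-a}^n$.

Put $N_j=\sum_{i=1}^j\rho^{j-i}d_i$ and $N_0=0$. Under $Q_a^n$ we have $\pi_j=\rho^ja+N_j$. Under either law, Burkholder's inequality gives

$$
\|N_j\|_4\lesssim\mu\sqrt j. \tag{8}
$$

**Lemma B.2.** *For $|a|\le1/4$ and $n\ge1$,*

$$
\mathrm{TV}(Q_a^n,Q_{-a}^n)^2\lesssim a^2\mu^2n^2+\mu^4(n-1)^3.
$$

*Also, $\mathrm{TV}(Q_a^\infty,Q_{-a}^\infty)\le C_\theta|a|$ for a constant depending on $\theta$.*

*Proof.* For the same values of $d_1,\dots,d_{j-1}$, the two predicted states are $p_j^\pm=\pm\rho^ja+\rho N_{j-1}$. Let $H_j=\|\sqrt{\gamma_{p_j^+}}-\sqrt{\gamma_{p_j^-}}\|_2$. Telescoping the affinity $\int(dQ_a^j\,dQ_{-a}^j)^{1/2}$, as in the theory of Hellinger processes [13], gives

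$$
\mathrm{TV}(Q_a^n,Q_{-a}^n)^2\le2-2\int(dQ_a^n\,dQ_{-a}^n)^{1/2}=\sum_{j=1}^n\int H_j^2\,(dQ_a^{j-1}dQ_{-a}^{j-1})^{1/2}. \tag{9}
$$

If $|N_{j-1}|\le1/4$, apply Lemma B.1 with $r_0=1/2$. Otherwise use $H_j^2\le2$. In both cases,

$$
H_j^2\lesssim a^2(N_{j-1}^2+\mu^2)+N_{j-1}^4.
$$

Bound the geometric mean of the measures in (9) by their arithmetic mean and use (8). This proves the first claim.

On the common support, $|p_j^\pm|\le\rho$. Lemma B.1 with $r_0=\rho$ therefore gives $H_j^2\le C_\theta\rho^{2j}a^2$. Sum in (9) and let $n\to\infty$ to obtain the second claim. ∎

**Lemma B.3.** *There is $c_1>0$ such that, for $|a|\le1/4$ and $1\le n\le\lceil w_*\rceil$, the event*

$$
\mathcal E=\{|N_n|\ge c_1\mu\sqrt n,\ \ 1-(\rho^na+N_n)^2\ge c_1\}
$$

*has $Q_a^n$-probability at least $c_1$.*

*Proof.* By (4), $n\mu^2\lesssim1$ and $\rho^n\gtrsim1$. Let $x_j=\operatorname{artanh}\pi_j=\ell_j+\mu X_j$. Since $|p_j|\le|\ell_j|\le|x_{j-1}|$,

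$$
\mathbb E[x_j^2\mid\mathcal F_{j-1}]=\ell_j^2+2\mu^2\ell_jp_j+\mu^2(1+\mu^2)\le(1+2\mu^2)x_{j-1}^2+C\mu^2.
$$

Under $Q_a^n$ it follows that $\mathbb Ex_j^2\le C$ for $j\le n$. Hence $\mathbb Eu_j^2\ge c$, and

$$
\mathbb EN_n^2=\sum_{j=1}^n\rho^{2(n-j)}\mathbb EW(p_j^2)\gtrsim n\mu^2.
$$

By (8) and Paley–Zygmund, $|N_n|\ge c\mu\sqrt n$ with probability at least some $c'>0$. By Markov's inequality, $|x_n|$ exceeds a sufficiently large constant with probability at most $c'/2$. The claim follows. ∎

### B.2 Proof of Theorem 3.1

*Lower bound.* Let $\varepsilon\le c_0$ be a small constant and put $n=\min\{k,\lceil\varepsilon w_*\rceil\}$. By stationarity, take $t=n+1$. Condition on $\mathcal F_0\vee\mathcal T$ and suppose $a=\pi_0\in[\varepsilon s/2,\varepsilon s]$.

Lemma B.2 and (4) give

$$
\mathrm{TV}(Q_a^n,Q_{-a}^n)^2\lesssim\varepsilon^2(\mu sw_*)^2+\varepsilon^3(\mu sw_*)^2(\mu^2+q)w_*\lesssim\varepsilon^2.
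$$

Fix $\varepsilon$ so that the total variation is at most $c_1/2$. Then $(Q_a^n\wedge Q_{-a}^n)(\mathcal E)\ge c_1/2$.

Since $n\le k$, any $\mathcal G_t^k$-measurable estimator is, under this conditioning, an even function of $\mathbf d$. The target is

$$
v(\mathbf d)=\mu^2\rho^2W(r_+),\qquad\text{with}\qquad v(-\mathbf d)=\mu^2\rho^2W(r_-),\qquad r_\pm=\rho^2(\rho^na\pm N_n)^2.
$$

The conditional risk equals both $\int\{\hat v-v(\mathbf d)\}^2dQ_a^n$ and $\int\{\hat v-v(-\mathbf d)\}^2dQ_{-a}^n$. Averaging the two expressions shows that it is at least

$$
\frac14\int\{v(\mathbf d)-v(-\mathbf d)\}^2\,d(Q_a^n\wedge Q_{-a}^n). \tag{10}
$$

On the common support, $r_\pm\in[0,1)$. Integrating $-W'(r)\gtrsim\mu^2(1-r)$ gives, on $\mathcal E$,

$$
|v(\mathbf d)-v(-\mathbf d)|\gtrsim\mu^4(1-r_+)|r_+-r_-|\gtrsim\mu^4a|N_n|\gtrsim\mu^5a\sqrt n. \tag{11}
$$

So the conditional risk is at least $c\mu^{10}s^2n$. By Lemma A.3, $\pi_0\in[\varepsilon s/2,\varepsilon s]$ with probability at least $cb$. Hence

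$$
\Phi_k\gtrsim\mu^{10}s^2bn=\mu^8s^4qn\gtrsim\mu^8s^4q\min\{k,w_*\}.
$$

*Upper bound.* If $k\le w_*$, use the $\mathcal F_{t-k-1}$-measurable estimator $v_{t-k}$ and Proposition 2.1.

For the window estimator, write

$$
\hat v_t-v_t=\frac1w\sum_{j=1}^w(D_{t-j}^2-v_{t-j})+\frac1w\sum_{j=1}^w(v_{t-j}-v_t).
$$

The first sum consists of martingale differences. Proposition 2.1 and the triangle inequality give

$$
\mathbb E(\hat v_t-v_t)^2\lesssim\mu^8\big(b/w+s^4\min\{qw,1\}\big).
$$

For the stated $w$, we have $b/w\le b\mu^2s^2w_*=qs^4w_*$. If $q\le\mu s$, then $w\lesssim w_*$. Otherwise $qw_*\ge1/2$. In either case $\min\{qw,1\}\lesssim qw_*$, as required. ∎

### B.3 Proofs of Corollary 3.1 and Proposition 3.1

By Theorem 3.1 and Proposition 2.1, the ratio in the corollary has order

$$
qw_*/b=(\mu^2+q)/(\mu s+q).
$$

If $q\le\mu^2$, this has order $\mu$, and $q^{3/2}/\mu^2\le\mu$. If $q\ge\mu^2$, then $s\asymp\mu/\sqrt q$, so the ratio has order $\min\{1,q^{3/2}/\mu^2\}$, and $q^{3/2}/\mu^2\ge\mu$. This proves the corollary.

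For the proposition, take $t=2$ and condition on $\mathcal F_0\vee\mathcal T$. The estimator is then an even function of $(d_1,d_2,\dots)$, so (10) holds with $Q_{\pm a}^\infty$. For sufficiently small $a>0$, depending on $\theta$, Lemma B.2 bounds their total variation by $c_1/2$. Lemma B.3 and (11), with $n=1$, give conditional risk at least $c\mu^{10}a^2$. Integrate over such $a$ using Lemma A.3. ∎

## Appendix C. Proof of the Minimax Theorem

### C.1 Upper bound

For $T<KT_*(\theta_0)$, the zero estimator has risk $O(\mu^8b)$ by Proposition 2.1. Assume now that $T\ge KT_*(\theta_0)\ge K/q_0$. Choose $K$ so that $m\ge4L_2$ and $m\ge\Lambda/q_0$. Let $\theta\in\Theta$ be the true parameter.

**Step 1: the sample moments.** We have $\mathbb E\hat\Gamma_L=\Gamma_L:=\mu^2A_L(q)$. For $L\le m/2$,

$$
\operatorname{Var}(\hat\Gamma_L)\lesssim T^{-1}(L^{-1}+\mu^2+\mu^4qL^2). \tag{12}
$$

To see this, expand $X_tX_{t+k}$ into three parts. The products $Z_tZ_{t+k}$ are orthonormal, which gives the first term. Given the chain, the mixed part is linear in $Z_1,\dots,Z_m$ with coefficients at most $2\mu/(m-L)$ in absolute value, which gives the second. Finally, $S_tS_{t+k}$ has variance $1-\rho^{2k}\le4qk$, and two such products are independent when their starting times differ by at least $k$. Their average over $t$ has variance $O(qk^2/T)$, which gives the third term.

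Since $L_1\asymp1/(\mu^2+q)$ and $L_2\asymp1/q$, (12) yields

$$
\operatorname{Var}(\hat\Gamma_{L_1})\lesssim\mu^4bT_*/T,\qquad \operatorname{Var}(\hat\Gamma_{L_2})+\operatorname{Var}(\hat\Gamma_{2L_2})\lesssim\mu^4T_*/T.
$$

**Step 2: the parameters.** The identity $2\Gamma_{2L}=(1+\rho^L)\Gamma_L$ and the definition of $\hat q$ imply

$$
|(1-2\hat q)^{L_2}-\rho^{L_2}|\,\Gamma_{L_2}\le4|\hat\Gamma_{L_2}-\Gamma_{L_2}|+4|\hat\Gamma_{2L_2}-\Gamma_{2L_2}|.
$$

Throughout the box, $\Gamma_{L_2}\asymp\mu^2$ and $|\partial_{\log q}\rho^{L_2}|\asymp1$. Also $A_{L_1}\asymp1$ and $|\partial_{\log q}A_{L_1}|\le2qL_1\lesssim b$. Consequently,

$$
\mathbb E\log^2(\hat q/q)\lesssim T_*/T,\qquad \mathbb E\log^2(\hat\mu/\mu)\lesssim bT_*/T. \tag{13}
$$

**Step 3: a deterministic change of parameter.** We claim that for every $\theta'=(\mu',q')\in\Theta$,

$$
\mathbb E_\theta\{v_t(\theta')-v_t(\theta)\}^2\lesssim\mu^8\{\log^2(\mu'/\mu)+b\log^2(q'/q)\}. \tag{14}
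$$

First change only $\mu$, and let $p_t'$ be the filter with parameter $(\mu',q)$. Revealing the chain bounds the KL divergence of $n$ observations by $n(\mu-\mu')^2/2$. For filters started at time $1$, the chain rule gives

$$
\frac1n\sum_{j=1}^n\mathbb E_\theta\mathrm{KL}(f_{\mu,\bar p_j}\|f_{\mu',\bar p_j'})\le\tfrac12(\mu-\mu')^2.
$$

For densities with bounded second moments, Cauchy–Schwarz gives $\{\int x(f-g)\}^2\lesssim\|\sqrt f-\sqrt g\|_2^2\le\mathrm{KL}(f\|g)$. The mean of $f_{\mu,p}$ is $\mu p$. Letting $n\to\infty$ and using Lemma A.2(i), we obtain

$$
\mathbb E_\theta(\mu p_t-\mu'p_t')^2\lesssim(\mu-\mu')^2.
$$

Thus $\|p_t-p_t'\|_2\lesssim|\log(\mu'/\mu)|$. By Lemma A.1(i),

$$
\|v_t(\mu',q)-v_t(\theta)\|_2\lesssim\mu^4|\log(\mu'/\mu)|.
$$

Next, (7) gives $|v_t(\theta')-v_t(\mu',q)|\lesssim|\log(q'/q)|\,v_t(\mu',q)$. Together with $\|v_t(\theta)\|_2\lesssim\mu^4\sqrt b$, these two bounds prove (14).

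**Step 4: substitution.** The estimate $\hat\theta$ depends only on products $X_iX_j$ with $i,j\le m$. It is therefore a function of $(S_mX_i)_{i\le m}$. By symmetry this vector is independent of $S_m$, and by the Markov property it is then independent of $(X_j)_{j>m}$.

Let $\bar v(\theta')$ be the value at time $T+1$ of the filter started at time $m+1$. By Lemma A.2(i), (14) holds with $\bar v$ in place of $v_t$, up to an additional term $Ce^{-cqT}\mu^8b$. Independence allows us to condition on $\hat\theta=\theta'$ and apply (13). Comparing $\bar v(\theta)$ with $v_{T+1}(\theta)$ once more gives

$$
\mathbb E_\theta\{\bar v(\hat\theta)-v_{T+1}(\theta)\}^2\lesssim\mu^8b\,(T_*/T+e^{-cqT})\lesssim\mu^8b\,T_*/T,
$$

because $T_*\ge1/q$. ∎

### C.2 Lower bound

We use Le Cam's two-point method [12]. The two targets may differ appreciably only on an event of small probability, of order $b$. We therefore compare entire trajectories and then return to a single time by stationarity.

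Take $\theta=\theta_0$. Let $b_0\le1/2$ be a small constant, fixed in Step 1. For small $\delta>0$, define

$$
\theta'=\begin{cases}(\mu,qe^{-\delta}),&b\le b_0,\\(\mu e^{-\delta},q),&b>b_0.\end{cases}
$$

Primes on filter quantities refer to $\theta'$. Write $\|y\|_T^2=T^{-1}\sum_{j=1}^Ty_j^2$. Let $P,P'$ be the laws of $(X_{1-T},\dots,X_{2T})$ under $\theta,\theta'$. We show that there are constants $c_2>0$ and $0<\delta_0\le\log2$ such that, for $\delta\le\delta_0$ and $T\ge1/q$,

$$
\mathbb P_\theta\big(\|v-v'\|_T\ge c_2\delta\mu^4\sqrt b\big)\ge c_2,\qquad \mathrm{KL}(P\|P')\lesssim\delta^2T/T_*. \tag{15}
$$

**Step 1: the case $b\le b_0$.** Here $s^2\ge1/2$, so $q\asymp\mu^2b$ and $T_*\asymp1/q$. Revealing the chain bounds the divergence by that of $3T$ Bernoulli switches, which is $O(Tq\delta^2)$.

For the separation, put $F(y)=y-y^3$. Multiplying the first identity in (6) by $p_{t+1}=\rho\pi_t$ gives

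$$
F(p_{t+1})z_{t+1}=\rho^2F(\pi_t)z_t+2q\rho\pi_t^2.
$$

The variable $z_t$ is $\mathcal F_{t-1}$-measurable and bounded by one. Stationarity and Lemmas A.1(iii) and A.3 therefore give

$$
\begin{aligned}
2q\rho\,\mathbb E\pi_t^2&=\mathbb E[z_t\{F(p_t)-F(\pi_t)\}]+(1-\rho^2)\mathbb E[z_tF(\pi_t)]\\
&\le3\,\mathbb E[|z_tp_t|W(p_t^2)]+Cqb^{2/3}.
\end{aligned}
$$

For small $b_0$, it follows that $\mathbb E[|z_tp_t|v_t]\gtrsim\mu^2q\asymp\mu^4b$.

By (6) and Lemma A.1(ii), $|\dot v_t|\ge(2|z_tp_t|-4q/\rho)v_t$. Also $\mathbb Ev_t\lesssim\mu^4b$ and $q\lesssim b_0$. Fixing $b_0$ sufficiently small gives $\mathbb E|\dot v_t|\gtrsim\mu^4b$.

On the other hand, $|\dot v_t|\lesssim\mu^4u_t^2$, so Lemma A.3 gives $\mathbb E|\dot v_t|^{3/4}\lesssim\mu^3b$. By Hölder's inequality,

$$
\mathbb E\dot v_t^2\ge\frac{(\mathbb E|\dot v_t|)^5}{(\mathbb E|\dot v_t|^{3/4})^4}\gtrsim\mu^8b.
$$

Let $\Delta=\|v-v'\|_T^2$. For small $\delta_0$, (7) and Proposition 2.1 now give $\mathbb E\Delta\gtrsim\delta^2\mu^8b$.

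It remains to bound $\mathbb E\Delta^2$. Put $W_j=W(p_j^2)=\mathbb E[\pi_j^2\mid\mathcal F_{j-1}]-\rho^2\pi_{j-1}^2$. Telescoping gives $\mathbb E[\sum_{j=i}^TW_j\mid\mathcal F_{i-1}]\le1+4qT$. Since $W_i$ is $\mathcal F_{i-1}$-measurable,

$$
\mathbb E\Big(\sum_{j=1}^TW_j\Big)^2\le2\sum_{i=1}^T\mathbb E\Big[W_i\sum_{j=i}^TW_j\Big]\le2(1+4qT)^2.
$$

By (7) and $v_j\lesssim\mu^4$, we have $\Delta\lesssim\delta^2\mu^6T^{-1}\sum_jW_j$. Hence $\|\Delta\|_2\lesssim\delta^2\mu^6q\lesssim\delta^2\mu^8b$. Paley–Zygmund proves (15).

**Step 2: the case $b>b_0$.** Now $\mu^2\asymp qs^2\lesssim q$. Put $\mu'=\mu e^{-\delta}$. Start both filters from zero at the same time and let $e_t=\bar\ell_t-\bar\ell_t'$. Then $|e_{t+1}|\le\rho|e_t+(\mu-\mu')X_t|$ and $|\mathbb E_\theta[X_t\mid\mathcal F_{t-1}]|\le\mu$. Using $2\delta\mu^2|e_t|\le2qe_t^2+\delta^2\mu^4/(2q)$, we get

$$
\mathbb Ee_{t+1}^2\le\rho^2(1+2q)\mathbb Ee_t^2+C\delta^2\mu^2\le\rho\,\mathbb Ee_t^2+C\delta^2\mu^2.
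$$

It follows that

$$
\mathbb E(\bar p_t-\bar p_t')^2\lesssim\delta^2\mu^2/q\lesssim\delta^2s^2. \tag{16}
$$

The same bound holds for the stationary filters by passage to the limit.

The ratio $f_{\mu,p}(x)/\varphi(x)$ is at least $ce^{-\bar\mu|x|}$. Its derivatives in $p$ and $\mu$ are bounded in absolute value by $\mu|x|e^{\bar\mu|x|}$ and $C(\mu+|p|)(1+x^2)e^{\bar\mu|x|}$, respectively. Bounding KL by the chi-squared divergence gives

$$
\mathrm{KL}(f_{\mu,p}\|f_{\mu',p'})\lesssim\mu^2(p-p')^2+(\mu^2+p^2)\mu^2\delta^2.
$$

By Jensen's inequality, $\mathbb E\bar p_t^2\le\mathbb Ep_t^2\lesssim s^2$. The chain rule, (16) and (4) now yield $\mathrm{KL}(P\|P')\lesssim T\delta^2\mu^2s^2\lesssim\delta^2T/T_*$.

For the separation, Lemma A.1(i) gives $W_{\mu'}\le W_\mu$. On $\{|p_t|\le1/2\}$, therefore,

$$
v_t-v_t'\ge\rho^2\big\{(\mu^2-\mu'^2)W_\mu(p_t^2)-\mu^2|W_{\mu'}(p_t^2)-W_{\mu'}(p_t'^2)|\big\}\ge\mu^4\big(c\delta-C|p_t^2-p_t'^2|\big).
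$$

For $\varepsilon\le c_0$, consider the event $\{|p_t|\le\varepsilon,\ |p_t-p_t'|\le\delta\varepsilon^{-3/4}\}$. By Lemma A.3 and (16), its probability is at least $c\varepsilon-C\varepsilon^{3/2}$. On this event,

$$
|p_t^2-p_t'^2|\le2\delta\varepsilon^{1/4}+\delta^2\varepsilon^{-3/2}.
$$

Choose first $\varepsilon$ and then $\delta_0$ sufficiently small. We obtain $\mathbb P_\theta(v_t-v_t'\ge c\delta\mu^4)\ge c'$ for a constant $c'>0$. The fraction of times $t\in\{1,\dots,T\}$ at which this happens lies in $[0,1]$ and has mean at least $c'$. It is therefore at least $c'/2$ with probability at least $c'/2$. This proves (15).

**Step 3: reduction to a single time.** An estimator of $v_t$ based on $X_1,\dots,X_T$, with $1\le t\le T+1$, can be written as $\Psi(X_{t-T},\dots,X_{t+T})$. This remains true if $T$ is increased. It thus suffices to prove a lower bound $c\mu^8bT_*/T$ for all such $\Psi$ when $T\ge K'T_*$, where $K'$ is a large constant.

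Let $R$ be the larger of the risks of $\Psi$ at $\theta$ and $\theta'$. Define $\hat v_j=\Psi(X_{j-T},\dots,X_{j+T})$ for $1\le j\le T$. By stationarity,

$$
\mathbb E_\theta\|\hat v-v\|_T^2\le R,\qquad \mathbb E_{\theta'}\|\hat v-v'\|_T^2\le R.
$$

Let $\bar v,\bar v'$ be the trajectories of the filters started at time $1-T$. These trajectories and $\hat v$ are functions of $(X_{1-T},\dots,X_{2T})$.

We have $\mathbb E_\theta v_j'^2\lesssim\mu^8b$, by (7) in the first case and by $v_j'\lesssim\mu^4$ in the second. Lemma A.2(i) therefore gives

$$
\mathbb E_\theta\|v-\bar v\|_T^2+\mathbb E_\theta\|v'-\bar v'\|_T^2+\mathbb E_{\theta'}\|v'-\bar v'\|_T^2\lesssim e^{-2qT}\mu^8b. \tag{17}
$$

Set $\delta=\eta\sqrt{T_*/T}$. By (15), we can fix $\eta\le\delta_0$ so that $\mathrm{TV}(P,P')\le c_2/4$. Since $\delta^2\ge\eta^2/(qT)$ and $qT\ge K'$, the ratio $e^{-2qT}/\delta^2$ is as small as we wish when $K'$ is large. Then (15), (17) and Markov's inequality show that

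$$
\big\{\|\bar v-\bar v'\|_T\ge c_2\delta\mu^4\sqrt b/2\big\}
$$

has $P$-probability at least $c_2/2$, and hence $(P\wedge P')$-measure at least $c_2/4$. Consequently,

$$
\begin{aligned}
4R+Ce^{-2qT}\mu^8b&\ge\mathbb E_\theta\|\hat v-\bar v\|_T^2+\mathbb E_{\theta'}\|\hat v-\bar v'\|_T^2\\
&\ge\frac12\int\|\bar v-\bar v'\|_T^2\,d(P\wedge P')\ge\frac{c_2^3}{32}\,\delta^2\mu^8b.
\end{aligned}
$$

Increasing $K'$ absorbs the exponential term. Thus $R\gtrsim\mu^8bT_*/T$, which completes the proof of Theorem 3.2. ∎
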